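# Global Linear Convergence of the Directional Mean Shift Algorithm for All but Finitely Many Bandwidths

Claude

*Autonomous unpublished manuscript*

## Abstract

The directional mean shift algorithm searches for the local modes of a kernel density estimator (KDE) on the unit sphere. Existing guarantees of its linear convergence are local, and they need a nondegenerate Hessian, which is either assumed or obtained asymptotically. We remove both restrictions for the von Mises kernel and a larger class of kernels of exponential type. For every data set in every dimension, all fixed points of the algorithm are nondegenerate unless the bandwidth lies in a finite exceptional set. Outside this set, every mean shift sequence converges linearly, the algorithm stops after $O(\log(1/\epsilon))$ iterations uniformly in the initial point, and a uniformly random initial point approaches a local mode at a linear rate in mean. Inside the set, the worst-case number of iterations is at least a power of $1/\epsilon$. For the von Mises kernel and $n$ observations, the largest possible number of exceptional bandwidths is between $2^{n/2-O(\log n)}$ and $2^{n^2/2+O(n\log n)}$. We also show that finiteness fails for general convex kernels.

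## 1. Introduction

Earthquake epicenters, positions of galaxies and craters on a planet are all recorded as points on a sphere. A standard way to summarize such directional data is to smooth them with a directional KDE (Hall et al., 1987; Bai et al., 1988) and to group them by the local modes of the estimate. The directional mean shift algorithm (Oba et al., 2005) computes these modes by a fixed-point iteration with no step size.

Zhang and Chen (2021a) developed the learning theory of this algorithm. Their Theorem 11 gives convergence from a small neighborhood of an estimated mode, under two conditions on the KDE. Their Theorem 12 gives linear convergence of gradient ascent started near a population mode, up to a statistical error. They then argue that mean shift inherits a local linear rate when the bandwidth is small and the sample is large.

In mode clustering, however, the algorithm is started all over the sphere, and the sample is fixed. The data may be rounded, tied or symmetric, so neither asymptotic nor genericity arguments apply to them. The main obstacle to a global rate is a fixed point with a singular Hessian, near which the iteration slows down. We show that, whatever the data are, such a point exists at only finitely many bandwidths, and that it is the only obstacle.

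***Notation.*** The unit sphere in $\mathbb R^{q+1}$ is $\Omega_q$, with $q\ge1$. Its surface measure is $\omega_q$ and its geodesic distance is $d$. The Euclidean norm and the operator norm are both written $\|\cdot\|$. The total gradient is $\nabla$, and the Riemannian gradient and Hessian are $\mathtt{grad}$ and $\mathcal H$. A sequence converges *linearly* to $z$ if $d(y_{s+1},z)\le\Upsilon\, d(y_s,z)$ for some $\Upsilon<1$ and all large $s$. Positive constants $c,C$ may change from line to line. They may depend on the data, kernel and bandwidth, but not on the initial point, the iteration number or the tolerance.

***Main results.***

1. For kernels of exponential type, every data set has only finitely many bandwidths with a degenerate fixed point. Their number is bounded independently of the dimension (Theorem 1).
2. At every other bandwidth, the directional mean shift algorithm converges linearly from every initial point at which it is defined. The limit is a local mode from almost every initial point (Theorem 2).
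3. The worst-case number of iterations is logarithmic in the tolerance if and only if the bandwidth is not exceptional (Theorems 2 and 3). There can be exponentially many exceptional bandwidths (Proposition 6).
4. Global linear convergence extends to gradient ascent on $\Omega_q$ and to Euclidean mean shift (Corollary 4). It also extends to the truncated kernels $(1-r)_+^p$ with transcendental $p>2$ (Theorem 5), but not to $p=3$ (Proposition 7).

***Related work.*** Zhang and Chen (2021b) view directional mean shift as a generalized EM algorithm. They state a global convergence theorem that assumes isolated modes and gives no global rate. Zhang and Chen (2023) extend the local linear theory to density ridges. For Euclidean data, Carreira-Perpiñán (2007) found that Gaussian mean shift is linear at nondegenerate modes and sublinear when modes merge. Yamasaki and Tanaka (2024) prove convergence for analytic and for smooth subanalytic kernels, with a rate governed by the Łojasiewicz exponent at the limit. A linear rate then requires that exponent to be at most $1/2$, which remains a hypothesis on the KDE. Epanechnikov mean shift terminates in finitely many steps (Huang et al., 2018).

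The closest work in method is that of Wang (2026), who used the transcendence theorem of Ax (1971) to prove that a homoscedastic Gaussian mixture has finitely many critical points. Améndola and Rodriguez (2026) and Okuno (2026) extended this to all Gaussian mixtures. The idea of applying Ax's theorem to critical points of mixtures is Wang's, and our Theorem 1(a) is a spherical counterpart of these results. Isolated critical points can still be degenerate, so finiteness alone gives no linear rate (Section 5.1). Our new step is to make the bandwidth an unknown and to use the vanishing Hessian determinant as an algebraic equation for it.

Changes in critical points with the bandwidth were studied by Silverman (1981) on the line and by Damon (1995) for generic functions. We know of no earlier nondegeneracy theorem that covers every multivariate data set. Our treatment of saddle points is a quantitative form of the usual stable manifold argument (Shub, 1987; Lee et al., 2016).

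***Outline.*** Section 2 sets up the algorithm. Section 3 studies degenerate fixed points, Section 4 gives the convergence theory, and Section 5 contains examples. Appendix A states the classical results we use, and Appendix B contains the proofs.

## 2. Preliminaries

### 2.1 Directional KDE and the Mean Shift Iteration

Let $X_1,\dots,X_n\in\Omega_q$ be arbitrary, with repetitions allowed. For a kernel $L$ and a bandwidth $h>0$, the directional KDE is
$$\hat f_h(x)=\frac{c_{h,q}(L)}{n}\sum_{i=1}^nL\Big(\frac{1-x^TX_i}{h^2}\Big),$$
where $c_{h,q}(L)>0$ is a normalizing constant. Put $\kappa=h^{-2}$ and $r_i=\kappa(1-x^TX_i)$, and define
$$F(x)=\frac1\kappa\sum_{i}L(r_i),\qquad g(x)=-\sum_iL'(r_i)X_i,\qquad M(x)=\sum_iL''(r_i)X_iX_i^T .$$
Then $F$ is a positive multiple of $\hat f_h$, with $\nabla F=g$ and $\nabla\nabla F=\kappa M$.

The directional mean shift algorithm is the iteration
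$$y_{s+1}=T(y_s),\qquad T(x)=\frac{g(x)}{\|g(x)\|},$$
defined on $U=\{x\in\Omega_q:g(x)\ne0\}$. It stops when $1-y_{s+1}^Ty_s=\frac12\|y_{s+1}-y_s\|^2$ is at most a tolerance $\epsilon$. The worst-case stopping time is
$$N_h(\epsilon)=\sup_{y_0\in U}\min\{s\ge0:1-y_{s+1}^Ty_s\le\epsilon\}.$$

If $L$ is convex, then $F$ is convex on the closed unit ball. This gives the ascent inequality from Theorem 8 of Zhang and Chen (2021a):
$$F(Tx)-F(x)\ge g(x)^T(Tx-x)=\tfrac12\|g(x)\|\,\|Tx-x\|^2. \tag{1}$$

### 2.2 Gradient, Hessian, and Fixed Points

Let $P=I-xx^T$ be the projection onto the tangent space $x^\perp$. Then
$$\mathtt{grad}\,F(x)=Pg,\qquad \mathcal HF(x)=\kappa PMP-(x^Tg)P. \tag{2}$$
Thus $z$ is a critical point exactly when $g(z)=\lambda z$ for some real $\lambda$. It is a fixed point of $T$ exactly when, in addition, $\lambda>0$. At a fixed point,
$$DT(z)=\lambda^{-1}\kappa PMP=I+\lambda^{-1}\mathcal HF(z)\quad\text{on }z^\perp. \tag{3}$$
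For convex $L$, this operator is symmetric and positive semidefinite.

A fixed point is *degenerate* if $\mathcal HF(z)$ is singular on $z^\perp$. Equivalently, $DT(z)$ has the eigenvalue $1$, that is,
$$\det(\lambda I-\kappa PMP)=0. \tag{4}$$
We call a bandwidth *exceptional* if $T$ has a degenerate fixed point, and we write $\mathcal E$ for the set of exceptional bandwidths.

## 3. Nondegeneracy Theory of the Directional KDE

### 3.1 Assumptions

We make no assumption on the data, and two on the kernel.

- **(L1)** The kernel $L:[0,\infty)\to(0,\infty)$ is twice differentiable, with $L'<0<L''$.
- **(L2)** There are real numbers $a_1,\dots,a_J$ and real polynomials $R_1,R_2$ such that
$$-L'(r)=\frac{R_1(e^{-a_1r},\dots,e^{-a_Jr})}{R_2(e^{-a_1r},\dots,e^{-a_Jr})},$$
where the denominator has no zero on $[0,\infty)$.

Under (L2), $L$ extends analytically to a neighborhood of $[0,\infty)$.

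The von Mises kernel $L(r)=e^{-r}$, which is the usual choice in practice, satisfies both conditions with $J=1$. So does the smoothed Epanechnikov kernel $a^{-1}\log(1+e^{a(1-r)})$ with $a>0$. Finite scale mixtures of von Mises kernels satisfy them with larger $J$.

The class also approximates every compactly supported convex $C^2$ kernel $L_0$, uniformly with two derivatives. To see this, approximate $L_0''(-\log t)/t$ on $[0,1]$ by a positive polynomial $R(t)$, and integrate $e^{-r}R(e^{-r})$ twice from infinity.

### 3.2 Finiteness of the Exceptional Set

Theorem 11 of Zhang and Chen (2021a) assumes that the local modes of $\hat f_h$ are finite in number and isolated from other critical points, which is their condition (C1). It also assumes that $m^T\nabla\hat f_h(m)\ne0$ at every local mode $m$, which is their condition (C2).

**Theorem 1.** *Assume (L1–2), and let $X_1,\dots,X_n\in\Omega_q$ be arbitrary.*

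*(a) For every $h>0$, the map $T$ has finitely many fixed points, and every local mode of $\hat f_h$ is one of them. In particular, (C1) and (C2) always hold.*

*(b) The set $\mathcal E$ is finite, and*
$$|\mathcal E|\le 2^{J^2n^2/2+C_L\,n\log(n+1)},$$
*where $C_L$ depends only on $L$. For the von Mises kernel, $|\mathcal E|\le 2^{n(n-1)/2}(12n)^{4n+2}$.*

*(c) If the data span $\mathbb R^{q+1}$, then $\hat f_h$ is a Morse function on $\Omega_q$ if and only if $h\notin\mathcal E$.*

The proof is in Appendix B.2. Its idea is to follow a hypothetical analytic curve of degenerate fixed points, along which the bandwidth may vary. The fixed-point equation makes $x$ algebraic over the exponentials $e^{-a_jr_i}$. Equation (4) does the same for $\kappa$, because its constant term in $\kappa$ is a power of $\lambda\ne0$. The exponents are then algebraic over their own exponentials, and Ax's theorem forces them to be constant.

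## 4. Computational Learning Theory

### 4.1 Global Linear Convergence

Lemma 10 in Appendix B.1 shows that $U$ has full measure and that $T(U)\subset U$. The whole sequence is therefore defined as soon as its first step is. For a fixed point $z$, let $\rho(z)<1$ be the largest eigenvalue of $DT(z)$ below $1$, with $\rho(z)=0$ if there is none.

**Theorem 2 (Global Linear Convergence).** *Assume (L1–2). Let the data be arbitrary, and let $h$ lie outside the finite set $\mathcal E$.*

*(a) For every $y_0\in U$, the mean shift sequence converges to a fixed point $y_\infty$. For every $\Upsilon>\rho(y_\infty)$ and all large $s$,*
$$d(y_{s+1},y_\infty)\le\Upsilon\,d(y_s,y_\infty).$$

*(b) For every $y_0\in U$ and $0<\epsilon\le1/2$, at most $C\log(1/\epsilon)$ indices $s$ satisfy $1-y_{s+1}^Ty_s>\epsilon$. In particular, $N_h(\epsilon)\le C\log(1/\epsilon)$.*

*(c) For almost every $y_0$, the limit $y_\infty$ is a local mode of $\hat f_h$. Moreover, there is $\Upsilon_*<1$ such that*
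$$\int_{\Omega_q}d(y_s,y_\infty)\,\omega_q(dy_0)\le C\,\Upsilon_*^s\qquad\text{for all }s\ge0.$$

The proof is in Appendix B.3. Part (b) includes the steps a sequence takes after it has lingered near a saddle point. Part (c) shows that long delays of this kind affect only an exponentially small set of initial points.

At a local mode $m$, let $\lambda_1<0$ be the largest eigenvalue of $\mathcal H\hat f_h(m)$ on $m^\perp$. By (3),
$$\rho(m)=1-\frac{|\lambda_1|}{\|\nabla\hat f_h(m)\|}.$$
For the von Mises kernel, $\|\nabla\hat f_h\|\le h^{-2}\hat f_h$, so $\rho(m)\le1-h^2|\lambda_1|/\hat f_h(m)$.

**Remark.** Theorem 2 is deterministic, so $h$ may depend on the data. Any continuous random perturbation of a selected bandwidth, however small, avoids $\mathcal E$ with probability one.

Let $\mathcal M$ and $\hat{\mathcal M}_n$ be the sets of population and estimated modes. If $y_0$ is uniform on $\Omega_q$, then part (c) gives, conditionally on the data and $h$,
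$$\mathbb E\,d(y_s,\mathcal M)\le C\Upsilon_*^s+\frac\pi2\,\mathtt{Haus}(\hat{\mathcal M}_n,\mathcal M),$$
where $\mathtt{Haus}$ is the Euclidean Hausdorff distance. The last term is the statistical error bounded in Theorem 6 of Zhang and Chen (2021a). This inequality has the form of their Theorem 12(b), but it concerns mean shift itself and needs no initialization near a mode. Its constants depend on the sample.

### 4.2 Convergence at Exceptional Bandwidths

No element of $\mathcal E$ can be admitted in Theorem 2(b).

**Theorem 3.** *Assume (L1–2) and let $h\in\mathcal E$. Every mean shift sequence still converges, but there are $c,\gamma>0$ such that $N_h(\epsilon)\ge c\,\epsilon^{-\gamma}$ for all small $\epsilon$.*

The proof is in Appendix B.4. The complexity estimate in Section 5.3 of Zhang and Chen (2021a) takes the factor $\log(1/\epsilon)$ as an assumption. Theorems 2 and 3 determine exactly when it is valid uniformly in the initial point.

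### 4.3 Gradient Ascent on $\Omega_q$ and Euclidean Mean Shift

**Corollary 4.** *Assume (L1–2).*

*(a) Suppose that the data span $\mathbb R^{q+1}$ and $h\notin\mathcal E$. Let $\beta=\max_{\Omega_q}\|\mathcal H\hat f_h\|$ and $0<\eta<2/\beta$. From every initial point, the iteration $y_{s+1}=\mathtt{Exp}_{y_s}(\eta\,\mathtt{grad}\,\hat f_h(y_s))$ converges linearly to a critical point of $\hat f_h$.*

*(b) Let $X_1,\dots,X_n\in\mathbb R^D$ be arbitrary. For all but finitely many $h$, the Euclidean KDE with kernel $L(\|x\|^2/2)$ is a Morse function, and the Euclidean mean shift algorithm converges linearly from every initial point. This includes the Gaussian kernel.*

The proof is in Appendix B.5.

### 4.4 Truncated Kernels

The kernels $L(r)=(1-r)_+^p$ are the other family commonly used for directional mean shift (Yang et al., 2014). They do not satisfy (L1–2), but the method still applies for all except countably many $p>2$.

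**Theorem 5.** *Let $L(r)=(1-r)_+^p$ with $p>2$ transcendental. For every data set, $\mathcal E$ is finite, and the conclusion of Theorem 2(a) holds for every $h\notin\mathcal E$.*

The proof is in Appendix B.6.

## 5. Examples

### 5.1 Circular Case

Take the von Mises kernel, the two points $(1,\pm1)/\sqrt2\in\Omega_1$, and $h=2^{-1/4}$. Write $y_s=(\cos\varphi_s,\sin\varphi_s)$. The iteration becomes
$$\varphi_{s+1}=\arctan(\tanh(\sin\varphi_s))=\varphi_s-\tfrac56\varphi_s^3+O(\varphi_s^5).$$
If $\sin\varphi_0\ne0$, then $|\varphi_s|$ decreases to $0$ and $|\varphi_s|\sim\sqrt{3/(5s)}$. Here the mode is unique and (C1–2) hold, yet convergence is sublinear from almost every initial point.

### 5.2 Many Exceptional Bandwidths

The bound in Theorem 1(b) cannot be replaced by one that is subexponential in $n$.

**Proposition 6.** *For the von Mises kernel and every $l\ge3$, there are $n=2l$ points on $\Omega_{2l-1}$ for which*
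$$|\mathcal E|\ge\binom{l}{\lfloor (l-1)/2\rfloor}.$$

### 5.3 A Convex Kernel with an Interval of Exceptional Bandwidths

Theorems 1 and 2 do not extend to all decreasing convex $C^2$ kernels.

**Proposition 7.** *Let $L(r)=(1-r)_+^3$. There are six points on $\Omega_2$ such that, for every $h>\sqrt2$, we have $h\in\mathcal E$ and some mean shift sequence satisfies $d(y_s,y_\infty)\sim c/s$.*

Both propositions are proved in Appendix B.7.

## 6. Conclusion

For the von Mises kernel and its relatives, the directional mean shift algorithm converges linearly and globally on every data set, except at finitely many bandwidths. Those bandwidths are exactly the ones at which the worst-case stopping time is not logarithmic. Three questions remain open.

- **Explicit constants.** The constants $C$ and $\Upsilon_*$ in Theorem 2 come from compactness. We do not bound them in terms of $n$, $q$ and the distance from $h$ to $\mathcal E$.
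- **The number of exceptional bandwidths.** For the von Mises kernel, the logarithm of the largest $|\mathcal E|$ has order between $n$ and $n^2$.
- **Other kernels.** Proposition 7 shows that some restriction on the kernel is necessary. We do not have a characterization of the kernels for which $\mathcal E$ is always finite.

## Appendix A. Review of Classical Results

- **(A1) Ax's theorem** (Ax, 1971). Let $u_1,\dots,u_k$, with $k\ge1$, be complex power series in one variable that have no constant term and are linearly independent over $\mathbb Q$. Then $\mathbb C(u_1,\dots,u_k,e^{u_1},\dots,e^{u_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.

- **(A2) Curve selection** (Łojasiewicz, 1965). Through every non-isolated solution of a finite system of real analytic equations there is a nonconstant real analytic arc of solutions.

- **(A3) Khovanskii's bound** (Khovanskii, 1991, Chapter 1). Consider $N$ equations in $\xi\in\mathbb R^N$, each polynomial of degree at most $b$ in $\xi$ and in the exponentials of $k$ fixed real linear forms. At most $2^{k(k-1)/2}b^N(bN+1)^k$ solutions have a nonsingular Jacobian.

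- **(A4) Łojasiewicz's inequality** (Łojasiewicz, 1965). If $z$ is an isolated zero of a real analytic map $\psi$, then $\|\psi(y)\|\ge c\|y-z\|^\mu$ near $z$, for some $c,\mu>0$.

- **(A5) Sublevel sets.** If $\psi\not\equiv0$ is real analytic on a sphere of positive dimension, then $\{|\psi|\le t\}$ has measure at most $Ct^\gamma$ for some $\gamma>0$. Indeed, by Weierstrass preparation, $\psi$ is locally a nonvanishing function times a monic polynomial in one suitable coordinate. A monic polynomial of degree $k\ge1$ has modulus at most $t$ on a set of length at most $2kt^{1/k}$. Fubini's theorem and compactness give the bound.

- **(A6) Center manifolds** (Shub, 1987). Let $z$ be a fixed point of a smooth local diffeomorphism $T$. There is a $C^2$ submanifold $W$ through $z$, tangent to the spectral subspace of $DT(z)$ for the eigenvalues of modulus one, such that $T$ maps a neighborhood of $z$ in $W$ into $W$.

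## Appendix B. Proofs of Lemmas and Theorems

### B.1 Auxiliary Lemmas

All fields below are subfields of the field of meromorphic germs at $0\in\mathbb C$.

**Lemma 8.** *Let $u_1,\dots,u_N$ be analytic germs, each algebraic over $\mathbb K=\mathbb C(e^{u_1},\dots,e^{u_N})$. Then all of them are constant.*

*Proof.* Suppose not. Among the germs $u_j-u_j(0)$, choose a basis $v_1,\dots,v_k$ of their rational span, so that $k\ge1$. A positive integer power of each $e^{u_j}$ is a constant times a Laurent monomial in the $e^{v_i}$. Hence $\mathbb K$ has transcendence degree at most $k$. All $v_i$ and $e^{v_i}$ are algebraic over $\mathbb K$, which contradicts (A1). ∎

The next lemma uses a standard linear perturbation, as in Theorem 10 of Améndola et al. (2020).

**Lemma 9.** *A system of any finite number of equations of the type in (A3) has at most $2^{k(k-1)/2}(2b)^N(2bN+1)^k$ isolated real solutions.*

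*Proof.* Let $\Psi$ be the sum of the squares of the equations. The components of $\nabla\Psi$ are of the same type and have degree at most $2b$. Surround any finite collection of isolated solutions by disjoint closed balls on whose boundaries $\Psi>0$.

By Sard's theorem, $\nabla\Psi$ has arbitrarily small regular values $v$. For small $v$, the function $\Psi(\xi)-v^T\xi$ has an interior minimum in each ball. Each minimum is a nonsingular solution of $\nabla\Psi=v$, so (A3) bounds the number of balls. ∎

Let $V$ be the span of the data, with dimension $d_0\le n$, and let $\Pi$ be the orthogonal projection onto $V$. Let $\mathbb B$ be the closed unit ball of $V$, and let $S=\Omega_q\cap V$. Note that $F=F\circ\Pi$, $g=g\circ\Pi$ and $T(U)\subset S$.

Under (L1–2), $M$ is positive definite on $V$, uniformly over $\mathbb B$. Hence, for $v,v'\in\mathbb B$,
$$(g(v)-g(v'))^T(v-v')\ge c\|v-v'\|^2,\qquad\|g(v)-g(v')\|\le C\|v-v'\|. \tag{5}$$

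**Lemma 10.** *Under (L1–2), $U$ has full measure, and there is a compact set $K$ with $T(U)\subset K\subset U\cap S$.*

*Proof.* By (5), $g$ has at most one zero $v_0$ in $\mathbb B$. Thus $\Omega_q\setminus U$ is empty or lies in the proper affine subspace $\Pi^{-1}(v_0)$, and it is a null set. If $g$ has no zero on $S$, take $K=S$.

Otherwise $\|v_0\|=1$. Let $x\in U$ and $v=\Pi x\ne v_0$. By (5), $(Tx)^T(v-v_0)\ge c_1\|v-v_0\|$ for a constant $c_1>0$. Since $v_0^T(v-v_0)\le0$, we get
$$(Tx-v_0)^T(v-v_0)\ge c_1\|v-v_0\|.$$
Hence $\|Tx-v_0\|\ge c_1$, and we take $K=\{y\in S:\|y-v_0\|\ge c_1\}$. ∎

### B.2 Proof of Theorem 1

**Statement (b).** Fixed points lie in $V$, and at such a point $PMP$ vanishes on $V^\perp$. A degenerate fixed point and its bandwidth therefore correspond to a solution, with $\kappa,\lambda>0$, of
$$\|x\|^2=1,\qquad r_i=\kappa(1-x^TX_i)\ \ (1\le i\le n),\qquad g=\lambda x, \tag{6}$$
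$$\det\big((\lambda I-\kappa PMP)|_V\big)=0. \tag{7}$$
The unknowns are $(x,\kappa,\lambda,r_1,\dots,r_n)\in V\times\mathbb R^{n+2}$, and $g$ and $M$ are regarded as functions of the $r_i$.

We claim that every such solution is isolated. If one is not, (A2) gives a nonconstant analytic arc of solutions through it. Regard all the unknowns as germs along this arc, and put
$$\mathbb K=\mathbb C\big(e^{-a_jr_i}:1\le i\le n,\ 1\le j\le J\big).$$
By (L2) and its derivative, $L'(r_i)$ and $L''(r_i)$ belong to $\mathbb K$. So do the entries of $g$ and $M$. Since $\lambda^2=g^Tg$, the germ $\lambda$ is algebraic over $\mathbb K$. The entries of $x=g/\lambda$ and of $P$ belong to $\mathbb K(\lambda)$.

Now consider the polynomial
$$\chi(Z)=\det\big((\lambda I-Z\,PMP)|_V\big)\in\mathbb K(\lambda)[Z].$$
It is nonzero, since $\chi(0)=\lambda^{d_0}$. By (7), $\chi(\kappa)=0$. Hence $\kappa$ is algebraic over $\mathbb K$, and by (6) so is every $-a_jr_i$.

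Lemma 8 shows that all $a_jr_i$ are constant. Then $g$ and $M$ are constant, and therefore so are $\lambda$ and $x$. The germ $\kappa$ is now a root of a nonzero polynomial with constant coefficients, so it is constant. Finally, the $r_i$ are constant by (6). This contradicts the choice of the arc and proves the claim.

To count the solutions, clear the denominators from (L2), which do not vanish near them. The resulting equations are polynomial in $N\le2n+2$ unknowns and $k=nJ$ exponentials. After multiplication by a common denominator, each matrix entry has degree $O(n)$, so the determinant has degree $O(n^2)$. The implied constants depend only on $L$. Lemma 9 gives the general bound.

For the von Mises kernel there are no denominators, and the entries of $\kappa PMP$ have degree at most $6$. We may take $b=6n$ and $k=n$. Since $2bN+1\le(12n)^2$, Lemma 9 gives $2^{n(n-1)/2}(12n)^{4n+2}$.

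**Statement (a).** Fix $\kappa$ and omit (7). As $\kappa$ is now a constant, the same argument shows that the solutions of (6) with $\lambda>0$ are isolated. By Lemma 9 there are finitely many.

Let $m$ be a local mode, with $g(m)=\lambda m$. By (2), $\kappa PMP-\lambda P$ is negative semidefinite, so $\lambda\ge0$. Suppose that $\lambda=0$. Then $PMP=0$, so every $X_i$ equals $\pm m$. Since $g(m)=0$ and $F$ is strictly convex on $\mathbb B$, we get $F(x)=F(\Pi x)>F(m)$ for all $x\in\Omega_q\setminus\{m\}$. This is impossible at a local mode.

Thus $\lambda>0$, so $m$ is a fixed point and (C2) holds. Critical points near $m$ also satisfy $x^Tg(x)>0$, so they belong to the finite set of fixed points. This gives (C1).

**Statement (c).** If the data span $\mathbb R^{q+1}$, then $M$ is positive definite. By (2), a critical point with $\lambda\le0$ has a positive definite Hessian on its tangent space. Hence only fixed points can be degenerate. ∎

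### B.3 Proof of Theorem 2

We first prove a general lemma, which is used again in B.5 and B.6.

**Lemma 11.** *Let $K$ be a compact subset of a sphere or a Euclidean space. Let $F$ be a $C^2$ function and $T$ a $C^1$ map, both defined near $K$, with $T(K)\subset K$. Suppose that:*

*(i) $F(Ty)-F(y)\ge a\|Ty-y\|^2$ on $K$, for some $a>0$;*

*(ii) every fixed point $z\in K$ is a critical point of $F$, and $DT(z)$ is symmetric with spectrum in $(-1,1)\cup(1,\infty)$.*

*Let $\rho(z)$ be the largest modulus of an eigenvalue in $(-1,1)$, or $0$ if there is none. Then every orbit in $K$ converges at the rate stated in Theorem 2(a). For $0<\epsilon\le1/2$, it has at most $C\log(1/\epsilon)$ steps with $\|y_{s+1}-y_s\|^2>\epsilon$.*

*Proof.* **Convergence.** Let $\mathcal Z$ be the set of fixed points in $K$. Since $DT(z)-I$ is invertible, $\|Ty-y\|\ge c\|y-z\|$ near each $z\in\mathcal Z$. Hence $\mathcal Z$ is finite. By (i), the step lengths tend to zero, so every accumulation point of an orbit lies in $\mathcal Z$. A sequence in a compact set with vanishing steps and finitely many accumulation points converges.

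**Number of long steps.** By the local estimate and compactness,
$$\min_{z\in\mathcal Z}\|y-z\|\le C\|Ty-y\|\quad\text{on }K.$$
Each $z\in\mathcal Z$ is critical, so $|F(y)-F(z)|\le C\|y-z\|^2$ on $K$. Put $\Delta(t)=\min_{z\in\mathcal Z}|t-F(z)|$ and $t_s=F(y_s)$. Together with (i), these bounds give $\Delta(t_s)\le C(t_{s+1}-t_s)$.

If $\|y_{s+1}-y_s\|^2>\epsilon$, then also $t_{s+1}-t_s\ge a\epsilon$. Hence $t_{s+1}-t_s\ge c(\Delta(t_s)+\epsilon)$. Since $\Delta$ is $1$-Lipschitz,
$$\int_{t_s}^{t_{s+1}}\frac{dt}{\Delta(t)+\epsilon}\ge\log(1+c).$$
The intervals $(t_s,t_{s+1})$ are disjoint. The integral over $[\min_KF,\max_KF]$ is at most
$$2|\mathcal Z|\log\Big(1+\frac{\max_KF-\min_KF}{\epsilon}\Big).$$
Comparing the two bounds gives the count.

**Rate.** Use normal coordinates $\xi$ at $z\in\mathcal Z$, so that $\|\xi\|$ is the distance to $z$. Write $\xi=\xi^++\xi^-$ according to the eigenvalues of $DT(z)$ above and below $1$. Choose $\nu>1$ such that all eigenvalues above $1$ are at least $2\nu-1$.

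Fix $\tau\in(0,1]$, and put $\delta=\tau(\nu-1)/2$ and $Q(\xi)=\|\xi^+\|-\tau\|\xi^-\|$. On a small ball, $T-DT(z)$ is $\delta$-Lipschitz. For $\xi,\xi'$ in this ball and $w=\xi-\xi'$,
$$Q(T\xi-T\xi')\ge(2\nu-1-2\delta)\|w^+\|-(\tau\rho(z)+2\delta)\|w^-\|\ge\nu\,Q(w). \tag{8}$$

Suppose that an orbit $\xi_s$ converges to $0$, and take $\xi'=0$. Then $Q(\xi_s)\le0$ for all large $s$, since otherwise (8) would make it unbounded. Thus $\|\xi_s^+\|\le\tau\|\xi_s\|$, and
$$\|\xi_{s+1}\|\le\big(\rho(z)+\tau\|DT(z)\|+\delta\big)\|\xi_s\|.$$
Since $\tau$ can be arbitrarily small, the rate follows. ∎

**Statements (a) and (b).** Take $K$ from Lemma 10. On $K$, the norm $\|g\|$ is bounded away from zero, so (1) gives (i). Equation (3) and $h\notin\mathcal E$ give (ii). Every sequence lies in $K$ from $y_1$ on, so Lemma 11 applies.

**Statement (c).** Suppose first that $d_0=1$. Then $S$ has two points, and (1) shows that every sequence is constant from $y_2$ on. At a fixed point $PMP=0$, so it is a local mode by (2). This proves (c) in that case.

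Now let $d_0\ge2$, and let $\sigma$ be the surface measure on $S$.

*Step 1: preimages of small sets are small.* We show that there is $\alpha\in(0,1]$ such that, for all Borel sets $E\subset S$,
$$\sigma(S\cap T^{-1}E)\le C\sigma(E)^\alpha,\qquad\omega_q(T^{-1}E)\le C\sigma(E)^\alpha. \tag{9}$$

Let $H=\kappa M|_V$, and let $b_1,\dots,b_{d_0-1}$ be an orthonormal tangent basis of $S$ at $x\in S\cap U$. The Jacobian of $T|_S$ at $x$ is
$$\frac{|\det(g,Hb_1,\dots,Hb_{d_0-1})|}{\|g\|^{d_0}}=\frac{\det H}{\|g\|^{d_0}}\,|\psi(x)|\ge c|\psi(x)|,\qquad\psi(x)=x^TH^{-1}g.$$
The function $\psi$ is analytic on $S$. Fixed points exist, and at each of them $\psi(z)=\lambda z^TH^{-1}z>0$. So (A5) applies to $\psi$.

A preimage of $y\in S$ at which $\psi\ne0$ gives an isolated solution of
$$\|x\|^2=1,\qquad r_i=\kappa(1-x^TX_i),\qquad g=\lambda y.$$
After clearing denominators, Lemma 9 bounds the number of such preimages uniformly in $y$. The area formula on $\{|\psi|>t\}$ and (A5) on its complement give
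$$\sigma(S\cap T^{-1}E)\le C\sigma(E)/t+Ct^\gamma.$$
Take $t=\sigma(E)^{1/2}$, or let $t\to0$ if $E$ is null. This proves the first bound in (9), and also the second when $d_0=q+1$.

Suppose that $d_0\le q$. By (5), $g$ is bounded and bi-Lipschitz on $\mathbb B$. The set of $v\in\mathbb B$ with $g(v)/\|g(v)\|\in E$ therefore has volume at most $C\sigma(E)$. The image of $\omega_q$ under $\Pi$ has a density proportional to $(1-\|v\|^2)^{(q-d_0-1)/2}$, which belongs to $L^{3/2}(\mathbb B)$. Hölder's inequality gives $\omega_q(T^{-1}E)\le C\sigma(E)^{1/3}$. This completes the proof of (9).

*Step 2: behavior near fixed points.* Choose pairwise disjoint open geodesic balls $B_z\subset S\cap U$ centered at the fixed points. If they are small enough, the following hold for some $\Lambda\ge1$, $\Upsilon_0\in(0,1)$ and $\nu>1$.

1. On each $B_z$, the map $T$ is injective, with Jacobian at least $1/\Lambda$.
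2. If $z$ is a local mode, then $d(Ty,z)\le\Upsilon_0\,d(y,z)$ on $B_z$.
3. If $z$ is not a local mode, then $\sigma\{y:y,Ty,\dots,T^\ell y\in B_z\}\le C\nu^{-\ell}$ for all $\ell\ge0$.

Property 1 follows from $\psi(z)>0$. Property 2 holds because, by (3), all eigenvalues of $DT$ at a nondegenerate mode lie in $[0,1)$.

In property 3, $DT(z)$ has an eigenvalue above $1$, and its eigenvector lies in $V$. Apply (8) to $T|_S$ with $\tau=1$. If two points of the set have the same component $\xi^-$, then $\nu^\ell\|\xi-\xi'\|\le Q(T^\ell\xi-T^\ell\xi')\le C$. Each slice with fixed $\xi^-$ thus has diameter at most $C\nu^{-\ell}$, and Fubini's theorem gives the bound.

*Step 3: few points avoid the modes for long.* Call a step $y\mapsto Ty$ *local* if $y$ and $Ty$ lie in the same ball $B_z$. Otherwise call it a *jump*. The points of $K$ that jump form a compact set without fixed points. By (1), each jump increases $F$ by at least a fixed positive amount. Hence an orbit in $K$ makes at most $N_0$ jumps, for a constant $N_0$.

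Let $W_s$ be the set of $y\in K$ such that $T^sy$ lies in no ball around a local mode. Those balls are forward invariant, so the earlier iterates also avoid them. The first $s$ steps split into runs of local steps, of lengths $\ell_0,\dots,\ell_k\ge0$, separated by $k\le N_0$ jumps. Each nonempty run stays in one ball, whose center is not a local mode. There are at most $C(s+1)^{N_0}$ possible patterns of lengths and balls.

Let $A\subset W_s$ be the set of points with one given pattern, and fix $j\le k$. By property 3, the starting point of run $j$ lies in a set of measure at most $C\nu^{-\ell_j}$. Pull this set back along the pattern. Each local step multiplies the measure by at most $\Lambda$, and each jump is controlled by (9). Hence
$$\sigma(A)\le C_1\,\Lambda^{\ell_0+\dots+\ell_{j-1}}\,\nu^{-\alpha^{N_0}\ell_j}\qquad(0\le j\le k),$$
where $C_1$ does not depend on $s$ or on the pattern.

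Suppose that $\sigma(A)>0$, and put $u=\log(C_1/\sigma(A))$. The case $j=0$ shows that $u\ge0$. Taking logarithms gives
$$\ell_j\le C(u+\ell_0+\dots+\ell_{j-1}).$$
Induction over $j\le N_0$ yields $s-N_0\le\ell_0+\dots+\ell_k\le Cu$. Thus $\sigma(A)\le Ce^{-cs}$. Summing over the polynomially many patterns gives $\sigma(W_s)\le Ce^{-cs}$, with a smaller $c$.

*Step 4: conclusion.* By (9), $\omega_q(T^{-1}W_s)\le Ce^{-cs}$. If $y_0\in U\setminus T^{-1}W_s$, then $y_{s+1}$ lies in the ball around a local mode. By property 2, the sequence converges to that mode, and $d(y_t,y_\infty)\le\pi\Upsilon_0^{t-s-1}$ for $t>s$.

Letting $s\to\infty$ shows that almost every sequence converges to a local mode. Taking $s=\lfloor t/2\rfloor$ gives
$$\int_{\Omega_q}d(y_t,y_\infty)\,\omega_q(dy_0)\le Ce^{-ct}+C\Upsilon_0^{t/2}.\qquad∎$$

### B.4 Proof of Theorem 3

The convergence argument in Lemma 11 uses only (i) and the finiteness of the set of fixed points. By Theorem 1(a), it applies at every bandwidth.

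Let $z$ be a degenerate fixed point. Then $PMP\ne0$, so $d_0\ge2$. By (3), the derivative of $T|_S$ at $z$ is positive definite and has the eigenvalue $1$. So (A6) provides a center manifold $W\subset S$ of positive dimension, on whose tangent space $DT(z)$ is the identity.

In a $C^2$ chart of $W$ centered at $z$, the map $T$ has the form $\xi\mapsto\xi+\phi(\xi)$, with $\phi(0)=0$ and $D\phi(0)=0$. By Theorem 1(a), $z$ is an isolated zero of the analytic map $y\mapsto Ty-y$. The chart is locally bi-Lipschitz, so Taylor's theorem and (A4) give, near $0$,
$$\|D\phi(\xi)\|\le C_2\|\xi\|,\qquad c_2\|\xi\|^\mu\le\|\phi(\xi)\|\le C_2\|\xi\|^2.$$

Start from $\|\xi_0\|=r$ with $r$ small, and let $s\le1/(8C_2r)$. By induction, $\|\xi_s\|\le r+4C_2r^2s\le2r$. On the ball of radius $2r$, the map $\phi$ is $2C_2r$-Lipschitz. Therefore
$$\|\phi(\xi_s)\|\ge(1-2C_2r)^s\|\phi(\xi_0)\|\ge\tfrac34c_2r^\mu.$$
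Hence $1-y_{s+1}^Ty_s\ge c_3r^{2\mu}$ for all these $s$, with $c_3>0$ independent of $r$. Choosing $r=(2\epsilon/c_3)^{1/(2\mu)}$ gives $N_h(\epsilon)\ge c\,\epsilon^{-1/(2\mu)}$. ∎

### B.5 Proof of Corollary 4

**Statement (a).** Let $G$ be the gradient ascent map. Taylor's theorem along a geodesic gives
$$\hat f_h(Gy)-\hat f_h(y)\ge\eta\Big(1-\frac{\eta\beta}2\Big)\|\mathtt{grad}\,\hat f_h(y)\|^2\ge\Big(\frac1\eta-\frac\beta2\Big)\|Gy-y\|^2.$$
In particular, the fixed points of $G$ are critical points of $\hat f_h$. At such a point, $DG=I+\eta\mathcal H\hat f_h$. Its eigenvalues exceed $-1$, and by Theorem 1(c) none equals $1$. Apply Lemma 11 with $K=\Omega_q$.

**Statement (b).** Put $r_i=\kappa\|x-X_i\|^2/2$ and $F=\kappa^{-1}\sum_iL(r_i)$, and define
$$\lambda=-\sum_iL'(r_i)>0,\qquad Tx=-\frac1\lambda\sum_iL'(r_i)X_i,\qquad\tilde M=\sum_iL''(r_i)(x-X_i)(x-X_i)^T.$$
Then $\nabla F=\lambda(Tx-x)$ and $\nabla\nabla F=\kappa\tilde M-\lambda I$.

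Along an analytic arc of solutions of $Tx=x$ and $\det(\lambda I-\kappa\tilde M)=0$, define $\mathbb K$ as in B.2. It contains $\lambda$ and the entries of $x$ and $\tilde M$. The determinant is a polynomial in $\kappa$ over $\mathbb K$ with constant term $\lambda^D\ne0$. Hence $\kappa$ and all $r_i$ are algebraic over $\mathbb K$. As in B.2, Lemma 8 makes the arc constant, and Lemma 9 shows that only finitely many bandwidths have a degenerate critical point.

At any other bandwidth, let $K$ be the convex hull of the data, which contains the range of $T$. Convexity of $L$ gives $F(Tx)-F(x)\ge\frac\lambda2\|Tx-x\|^2$. At a fixed point, $DT=\kappa\tilde M/\lambda$ is positive semidefinite and does not have the eigenvalue $1$. Lemma 11 applies. ∎

### B.6 Proof of Theorem 5

Since $p>2$, the kernel is convex and $C^2$ on $\mathbb R$, so (1)–(4) remain valid. Put $\alpha=p-1$, which is transcendental.

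At a degenerate fixed point, let $\mathcal I=\{i:r_i<1\}$ and $u_i=\log(1-r_i)$ for $i\in\mathcal I$. The other observations contribute to neither $g$ nor $M$. We obtain a solution $(x,\kappa,\lambda,(u_i))$ of (4) and
$$\|x\|^2=1,\qquad e^{u_i}=1-\kappa(1-x^TX_i)\ \ (i\in\mathcal I),\qquad g=\lambda x,$$
where now
$$g=p\sum_{i\in\mathcal I}e^{\alpha u_i}X_i,\qquad M=p\alpha\sum_{i\in\mathcal I}e^{(\alpha-1)u_i}X_iX_i^T.$$
There are finitely many choices of $\mathcal I$. By (A2) and Lemma 9, it suffices to show that every analytic arc of solutions with $\lambda>0$ is constant.

Along such an arc, put $\mathbb K=\mathbb C(e^{\alpha u_i}:i\in\mathcal I)$. As before, $\lambda$ is algebraic over $\mathbb K$, and the entries of $x$ lie in $\mathbb K(\lambda)$. In (4), substitute
$$e^{(\alpha-1)u_i}=\frac{e^{\alpha u_i}}{1-\kappa(1-x^TX_i)}$$
and clear these denominators. The result is a polynomial equation for $\kappa$ over $\mathbb K(\lambda)$, with constant term $\lambda^{q+1}\ne0$. So $\kappa$ and all $e^{u_i}$ are algebraic over $\mathbb K$.

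Let $Y$ be the rational span of the germs $u_i-u_i(0)$, and suppose that $k=\dim_{\mathbb Q}Y\ge1$. Choose a basis $v_1,\dots,v_k$ of $Y$ whose first $j$ elements form a basis of $Y\cap\alpha^{-1}Y$. Then
$$\dim_{\mathbb Q}(Y+\alpha Y)=2k-j.$$
Each of $\alpha v_1,\dots,\alpha v_j$ is a rational combination of $v_1,\dots,v_k$. Since $\alpha$ is not an eigenvalue of any rational matrix, these relations express $v_1,\dots,v_j$ as complex combinations of $v_{j+1},\dots,v_k$. Thus $Y+\alpha Y$ spans a complex space of dimension at most $k-j$.

The exponentials of the elements of $Y+\alpha Y$ are algebraic over $\mathbb K$, which has transcendence degree at most $k$. The elements and their exponentials together therefore generate a field of transcendence degree at most $2k-j$. But (A1) requires at least $2k-j+1$. Hence $k=0$ and all $u_i$ are constant. As in B.2, the whole arc is then constant, so $\mathcal E$ is finite.

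Finally, let $h\notin\mathcal E$ and $y_0\in U$. The function $F$ is convex on $\mathbb R^{q+1}$, so the zeros of $g$ are exactly its global minimizers. Since $y_0$ is not one of them, $g$ has no zero on the compact set $K=\{y\in\Omega_q:F(y)\ge F(y_0)\}$. By (1), $T(K)\subset K$, and Lemma 11 applies. ∎

### B.7 Proofs of Propositions 6 and 7

**Proof of Proposition 6.** Let $k=\lfloor(l-1)/2\rfloor$, so that $1\le k<l/2$. For small $\delta\ge0$, put $b_i=1-2^i\delta$ and take the data
$$X_{i,\pm}=\sqrt{b_i}\,e_i\pm\sqrt{1-b_i}\,e_{l+i},\qquad1\le i\le l.$$
For $x$ in the span of $e_1,\dots,e_l$,
$$g(x)=2e^{-\kappa}\sum_{i=1}^l\sqrt{b_i}\,e^{\kappa\sqrt{b_i}x_i}e_i.$$

For $0<t<1/e$, let $v_-(t)<1<v_+(t)$ be the solutions of $ve^{-v}=t$. They satisfy $tv_\pm'=v_\pm/(1-v_\pm)\ne0$. Given $\mathcal I\subset\{1,\dots,l\}$ of size $k$, let $v_i=v_+(tb_i)$ for $i\in\mathcal I$ and $v_i=v_-(tb_i)$ otherwise. Put
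$$u=\sum_i\frac{v_i}{\sqrt{b_i}}\,e_i,\qquad\kappa=\|u\|,\qquad x=\frac u\kappa.$$
Then $g(x)=2e^{-\kappa}u/t$, so $x$ is a fixed point at the bandwidth $h=\kappa^{-1/2}$.

Let $\Theta_{\mathcal I}(t,\delta)=\kappa^2=\sum_iv_i^2/b_i$. At a zero of $\partial_t\Theta_{\mathcal I}$, we have $\partial_t\kappa=0$ and $\partial_tx=\partial_tu/\kappa\ne0$. Differentiating the fixed-point equation there gives $DT(x)\,\partial_tx=\partial_tx$. Hence $\Theta_{\mathcal I}^{-1/4}\in\mathcal E$ at every such zero.

At $\delta=0$, every $\Theta_{\mathcal I}$ equals $\Theta(t)=kv_+(t)^2+(l-k)v_-(t)^2$, which tends to infinity as $t\to0$. For $t=e^{-1}(1-w^2/2)$ with $w\downarrow0$, we have $v_\pm=1\pm w+O(w^2)$, so
$$\Theta=l-2(l-2k)w+O(w^2).$$
Thus $\Theta$ takes values below its limit at $1/e$. There is therefore a compact interval $[t_1,t_2]\subset(0,1/e)$ on which $\Theta$ attains its minimum only in the interior. The same holds for each $\Theta_{\mathcal I}(\cdot,\delta)$ when $\delta$ is small, and each of these minima gives an exceptional bandwidth.

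It remains to show that the minima are distinct. We have
$$A_\pm(t):=\frac{\partial}{\partial b}\,\frac{v_\pm(tb)^2}{b}\bigg|_{b=1}=\frac{v_\pm^2(1+v_\pm)}{1-v_\pm},\qquad A_+<0<A_-.$$
The integers $n_{\mathcal I}=\sum_{i\in\mathcal I}2^i$ are distinct. Uniformly on $[t_1,t_2]$,
$$\Theta_{\mathcal I'}-\Theta_{\mathcal I}=\delta\,(A_--A_+)(n_{\mathcal I'}-n_{\mathcal I})+O(\delta^2).$$
For small $\delta>0$, the $\binom lk$ functions are strictly ordered on this interval, and so are their minima. ∎

**Proof of Proposition 7.** Take the six vertices of a triangular prism,
$$\Big(\sqrt{\tfrac23}\cos\tfrac{2\pi j}3,\ \sqrt{\tfrac23}\sin\tfrac{2\pi j}3,\ \pm\tfrac1{\sqrt3}\Big),\qquad j=0,1,2.$$
They satisfy $\sum_iX_i=0$ and $\sum_iX_iX_i^T=2I$. Let $h>\sqrt2$ and $b=h^2-1$. All $r_i$ are less than $1$ near $\Omega_2$, so $F$ is a positive multiple of
$$\sum_i(b+x^TX_i)^3=6b^3+6b\|x\|^2+\sqrt{2/3}\,(x_1^3-3x_1x_2^2).$$
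Hence $e_3$ is a fixed point with zero Riemannian Hessian, and $h\in\mathcal E$.

At $x=(-\sin\varphi,0,\cos\varphi)$, the vector $g$ is a positive multiple of $12b\,x+\sqrt6\sin^2\varphi\,e_1$. For $0<\varphi_0<\pi/2$, the iteration stays on this arc and satisfies
$$\tan\varphi_{s+1}=(1-a\sin\varphi_s)\tan\varphi_s,\qquad a=\frac{\sqrt6}{12b}<1.$$
Thus $\varphi_s$ decreases to $0$, with $\varphi_{s+1}=\varphi_s-a\varphi_s^2+O(\varphi_s^3)$. It follows that $1/\varphi_{s+1}-1/\varphi_s\to a$, so $d(y_s,e_3)=\varphi_s\sim1/(as)$. ∎
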